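# Beyond the Average Gap: The Price of Delay in Best-of-Both-Worlds Bandits with a Default Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic bandits with adversarial delays, the best known delay term is $O(\sigma\Delta_{avg})$, where $\sigma$ is the maximal number of missing observations and $\Delta_{avg}$ is the average gap. Up to a constant, this is the regret of $\sigma$ rounds of uniform play. We ask whether uniform play can be replaced by a default policy $\pi$ with gap $\Delta_\pi$, and how many times these $\sigma$ rounds must be paid for.

For every $\pi$ we determine, up to logarithmic factors, the smallest remainder $Z$ for which a delay term $c\,\sigma\Delta_\pi+Z$ is attainable, down to the level $\widetilde O(\sqrt{\sigma K})$, where $K$ is the number of arms. Its order depends on $c$ only through the integer part $m=\lfloor c\rfloor$. For a single default arm it is $K(\sigma/K)^{1/(2-2^{-m})}$, so no constant multiple of $\sigma\Delta_\pi$ suffices. For the uniform default we obtain $\sigma\Delta_{avg}+O(\sqrt{\sigma K\log T})$ over $T$ rounds. The leading constant $1$ is optimal, and the second term is necessary when $T$ is polynomial in $K$. Our algorithm needs no knowledge of the delays, and under adversarial losses with total delay $D$ its regret is $\widetilde O(\sqrt{KT}+\sqrt D)$.

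## 1 Introduction

A learner whose feedback is delayed has to act for some time without evidence. In stochastic multi-armed bandits this adds a term to the usual regret $O(H\log T)$, where $H=\sum_{i:\Delta_i>0}1/\Delta_i$. Joulani et al. (2013) bounded the term by $O(\sigma\sum_i\Delta_i)$. Schlisselberg, Lancewicki, Auer and Mansour (2025) reduced it to $O(\sigma\Delta_{avg})$. Theirs is a best-of-both-worlds (BoBW) algorithm, meaning that it is also near-optimal under adversarial losses.

The average gap is unavoidable for a learner that treats the arms symmetrically. Often, however, there is a standard treatment or a deployed policy $\pi$ to play while waiting. Its gap $\Delta_\pi=\sum_i\pi_i\Delta_i$ is unknown, but it may be far smaller than $\Delta_{avg}$. This leads to the following question:

> ***Can the price of delay be that of following a given default policy for $\sigma$ rounds, and how many times must it be paid?***

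We study guarantees of the form

$$\mathcal R_T\le c\,\sigma\Delta_\pi+\Gamma H+Z,\tag{1}$$

where $\Gamma=O(\log T)$ and neither the *multiplier* $c$ nor the *remainder* $Z$ depends on the loss distributions.

| Source | Default | Stochastic delay term |
|---|---|---|
| Joulani et al. (2013), not BoBW | none | $O(K\sigma\Delta_{avg})$ |
| Schlisselberg et al. (2025) | uniform | $O(\sigma\Delta_{avg})$ |
| Theorem 4.2 | uniform | $\sigma\Delta_{avg}+O(\sqrt{\sigma K\log T})$ |
| Theorem 4.1 | one arm | $m\sigma\Delta_\pi+\widetilde O\big(K(\sigma/K)^{1/(2-2^{-m})}\big)$ |
| Theorem 4.1 | any | $m\sigma\Delta_\pi+\widetilde O(\Psi_m(\pi,\sigma))$ |
| Lower bound, Theorem 6.1 | any | $c<m+1$ forces $Z=\Omega(\Psi_m(\pi,\sigma))$ |
| Lower bound, Theorem 6.2 | any | $c=1$ forces $Z=\Omega(\sqrt{\sigma K\log K})$ |

*Table 1: Terms added to $O(H\log T)$. The function $\Psi_m$ is defined in (2). Section 6 gives the parameter ranges of the lower bounds.*

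**Our contributions.**

- **The trade-off for every default.** For each integer $m\ge1$, our algorithm has multiplier $m$ and remainder $\widetilde O(\Psi_m)$. Once $\Psi_m\gg\sqrt{\sigma K\log T}$, no fixed multiplier below $m+1$ improves on $\Psi_m$ by more than a constant. For a single default arm, the optimal remainder is thus $\sigma^{2/3}K^{1/3}$ for all $c\in[1,2)$, then $\sigma^{4/7}K^{3/7}$ for all $c\in[2,3)$, and so on.
- **The exact constant for the average gap.** With the uniform default the multiplier is $1$. In particular, the regret is at most $(1+\epsilon)\sigma\Delta_{avg}+O(H\log T/\epsilon)$ for all $\epsilon\in(0,1]$ simultaneously. This sharpens the bound of Schlisselberg et al. (2025). The purely additive bound $\sigma\Delta_{avg}+O(H\log T)$ is impossible.
- **Robustness.** The upper bounds hold for unknown adversarial delays. For fixed $m$ they come with the same adversarial guarantee as in Schlisselberg et al. (2025). The lower bounds hold already for a known constant delay and purely stochastic algorithms.

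For example, suppose that the default arm is optimal and most other arms have a constant gap. With $m=1$ the delay term falls from $\Theta(\sigma)$ to $\widetilde O(\sigma^{2/3}K^{1/3})$. If the default arm turns out to be poor, its regret over $\sigma$ rounds is added once.

### 1.1 Additional related work

**Delayed bandits.** Lancewicki et al. (2021) removed the factor $K$ from the delay term for stochastic delays. Zimmert and Seldin (2020) obtained optimal regret for adversarial losses. The BoBW algorithm of Masoudian et al. (2024) has a stochastic delay term that scales with $\sigma H/\log K$. Schlisselberg, Zhang and Mansour (2026) obtained a gap-independent term $O(\sigma)$ for linear bandits. To our knowledge, earlier work considers neither the leading constant nor a delay term proportional to $\Delta_\pi$.

**Learning with a baseline.** Lattimore (2015) studied worst-case regret with a favoured arm, and Wu et al. (2016) constrained the reward relative to a default arm. Neither has delays. Hu et al. (2026) treat delayed adversarial losses with a fully supported baseline, and their regret against the best arm deteriorates as the baseline's smallest probability decreases. We allow any $\pi$ and keep the term $O(H\log T)$ independent of it.

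**Batched bandits.** The exponents $1/(2-2^{-m})$ and the square-root recursion behind them come from batched bandits (Perchet et al., 2016; Gao et al., 2019; see Qiao and Wu, 2026, for adversarial batches). In our problem the number of adaptive stages is unrestricted. A limit on it emerges from the multiplier in (1).

**Best of both worlds by switching.** We follow Bubeck and Slivkins (2012), Auer and Chiang (2016) and Schlisselberg et al. (2025) in eliminating arms, continuing to sample them, and switching to an adversarial algorithm when a test fails. In place of testing phases and probability banks, we sample an eliminated arm in inverse proportion to its estimated excess loss. This rule resembles log-barrier methods (Wei and Luo, 2018).

## 2 Settings

There are $K\ge2$ arms and $T\ge K$ rounds. In round $t$ the learner draws $a_t$ from a distribution $p(t)$ and incurs the loss $\ell_t(a_t)\in[0,1]$. It receives $(t,\ell_t(a_t))$ at the end of round $t+d_t$. The delays are arbitrary, fixed in advance and unknown. The regret is

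$$\mathcal R_T=\max_i\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(i)\big).$$

In the adversarial regime the loss vectors are fixed in advance. In the stochastic regime they are i.i.d. with means $\mu_i$, and we write $\mu^*=\min_i\mu_i$ and $\Delta_i=\mu_i-\mu^*$.

**Additional notation.** At the start of round $t$, the observed rounds are $B(t)=\{s:s+d_s<t\}$ and the missing rounds are $M(t)=[t-1]\setminus B(t)$. Let $\sigma_t=\max_{s\le t}|M(s)|$ and $\sigma_{max}=\sigma_T$. Let $\mathcal F_t$ be generated by all actions and losses before round $t$, observed or not, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We use the estimator $\hat\ell_t(i)=\ell_t(i)\mathbb 1[a_t=i]/p_i(t)$, with $0/0=0$.

**The default policy.** Label the arms so that $\pi_1\le\dots\le\pi_K$. For an integer $m\ge1$ put

$$\kappa=2^{-m},\qquad\alpha=\frac{1-\kappa}{2-\kappa},\qquad\beta=\frac{\kappa}{2-2\kappa}.$$

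For $\sigma\ge K$ define, with $0^{-\beta}=\infty$,

$$\Psi_m(\pi,\sigma)=\sigma\max_{k\in[K]}\min\Big\{(k/\sigma)^{\alpha},\ \sqrt{k/\sigma}\,(k\pi_k)^{-\beta}\Big\}.\tag{2}$$

The uniform default has $\Psi_m=\sqrt{\sigma K}$, and a single arm has $\Psi_m=\Theta(K(\sigma/K)^{1/(2-\kappa)})$. Every default satisfies

$$\sqrt{\sigma K/2}\le\Psi_m\le\sigma(K/\sigma)^\alpha,\tag{3}$$

where the first inequality holds because $k\pi_k\le1$ for $k=\lceil K/2\rceil$.

To interpret (2), give the $k$ least likely arms a joint regret budget $\sigma\psi$. If their means are known to accuracy $v$, each can be pulled $\sigma\psi/(kv)$ times. One delay later the accuracy is $\sqrt{kv/(\sigma\psi)}$. The default itself supplies about $\sigma\pi_k$ pulls per arm in the first step. Formula (2) is the budget at which $m$ steps reach accuracy $\psi$.

## 3 Algorithm

The inputs are $T$, $\pi$, $m$ and an adversarial algorithm $\texttt{ALG}$. Set $L=\log(2T^4)$ and $F=16\sqrt{KT/L}$.

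**Contenders and active arms.** Let $n_i(t)$ and $\hat\mu_i(t)$ be the number and the average of the observations of arm $i$ in $B(t)$. Let $\mathrm{width}_i(t)=\min\{1,\sqrt{2L/n_i(t)}\}$. The interval $[\mathrm{lcb}_i,\mathrm{ucb}_i]$ starts as $[0,1]$. In each round with $n_i(t)\ge1$ it is intersected with $\hat\mu_i(t)\pm\sqrt{L/(2n_i(t))}$, unless the result would be empty.

The *leader* is an arm attaining $\mathrm{ucb}^*=\min_i\mathrm{ucb}_i$. With $\mathrm{gap}_i=\mathrm{lcb}_i-\mathrm{ucb}^*$, define

$$\mathcal C(t)=\{i:\mathrm{gap}_i\le\mathrm{width}_i\},\qquad W(t)=\max_{i\in\mathcal C(t)}\mathrm{width}_i,$$

$$\mathcal A(t)=\big\{i:\mathrm{gap}_i\le\max\{\mathrm{width}_i,W(t)\}\big\}.$$

We call the arms of $\mathcal C(t)$ *contenders* and those of $\mathcal A(t)\supseteq\mathcal C(t)$ *active*. Both sets contain the leader. Both only shrink, because $\mathrm{gap}_i$ never decreases and $\mathrm{width}_i$ never increases. An active non-contender is known to be suboptimal, but its gap may not yet be known up to a constant factor.

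**Leaving the default.** Let $b_i=i\sum_{j=1}^K1/j$, so that $\sum_i1/b_i=1$, and let $\lambda_t=32mL/t$. The exploration budget of round $t$ is

$$\gamma(t)=\max\Big\{\sqrt{2K\lambda_t},\ \max_i\min\big\{(b_i\lambda_t)^\alpha,\ \sqrt{b_i\lambda_t}\,(b_i\pi_i/2)^{-\beta}\big\}\Big\}.$$

Define recursively

$$w_i(t)=\min\Bigg\{1,\sqrt{\frac{16L}{\sum_{s\in B(t)}q_i(s)}}\Bigg\},\qquad q_i(t)=\min\bigg\{\frac1{2K},\ \max\Big\{\frac{\pi_i}2,\frac{\gamma(t)}{b_iw_i(t)}\Big\}\bigg\},$$

and let $w(t)=\max_iw_i(t)$. These quantities do not depend on the losses or the actions. The *base distribution* $\nu(t)$ is chosen as follows.

- If $w(t)\le\gamma(t)$, the round is *balanced*, and $\nu(t)$ is uniform on $\mathcal A(t)$.
- Otherwise the round is *cautious*. Put $e_i=(q_i(t)-\pi_i/2)^+$ and propose arm $i$ with probability $e_i+(1-\sum_je_j)\pi_i$. Keep the proposal if it is a contender, and replace it by the leader if not. Then $\nu(t)$ is the law of the result.

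Since $\sum_je_j\le1/2$, every contender has $\nu_i(t)\ge q_i(t)$ in both cases.

**Monitoring eliminated arms.** Let $\tau_i$ be the first round in which $i$ is not active, or $\infty$ if there is none. Record $\theta_i=\mathrm{ucb}^*(\tau_i)$ and $g_i=\mathrm{gap}_i(\tau_i)$. Put $x_i(t)=0$ for $t<\tau_i$. For $t\ge\tau_i$ let $S_i(t)=\{s\in B(t):s\ge\tau_i\}$ and

$$V_i(t)=\sum_{s\in S_i(t)}\big(\hat\ell_s(i)-\theta_i\big),\qquad x_i(t)=\frac4{g_i\max\big\{F,\ \min\{V_i(t),\,g_i|S_i(t)|\}\big\}}.$$

> **Algorithm 1.** In each round $t=1,\dots,T$:
>
> 1. If $\max_i\sum_{s\in B(t)}\big(\ell_s(a_s)-\hat\ell_s(i)\big)>30\sqrt{KTL}+6m(\sigma_t+1)$, switch to a fresh copy of $\texttt{ALG}$ for rounds $t,\dots,T$.
> 2. Update the intervals, $\mathcal C(t)$, $\mathcal A(t)$, $\nu(t)$ and $x(t)$.
> 3. Draw $a_t$ from $p(t)=x(t)+\big(1-\sum_ix_i(t)\big)\nu(t)$.

Step 3 is well defined for all losses. Indeed, $1\ge g_i>\mathrm{width}_i(\tau_i)$ implies $1/g_i<\sqrt{n_i(\tau_i)/(2L)}$. By Cauchy–Schwarz,

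$$\sum_ix_i(t)\le\frac4F\sqrt{\frac{KT}{2L}}\le\frac12.$$

Hence $p(t)\ge\nu(t)/2$. Note also that if any arm is eliminated, then $T>2L$ and so $F\ge16$.

## 4 Stochastic analysis

All constants hidden by $O(\cdot)$ in this section are absolute.

**Theorem 4.1.** *For every $\pi$, every $m\ge1$ and every integer $\sigma\ge\max\{\sigma_{max},K\}$, Algorithm 1 satisfies*

$$\mathcal R_T\le m\sigma\Delta_\pi+O\Big(H\log T+m2^m\sqrt{\log T\log K}\;\Psi_m(\pi,\sigma)\Big).$$

**Theorem 4.2.** *Let $\pi$ be uniform and $m=1$, and let $\phi\le1$ be the fraction of suboptimal arms. Then*

$$\mathcal R_T\le\sigma_{max}\Delta_{avg}+O\Big(H\log T+\phi\sqrt{\sigma_{max}K\log T}\Big).$$

*Consequently $\mathcal R_T\le(1+\epsilon)\sigma_{max}\Delta_{avg}+O(H\log T/\epsilon)$ for all $\epsilon\in(0,1]$.*

We analyze the run in which Step 1 is omitted. Let $r(t)=\sum_i\nu_i(t)\Delta_i$ be the regret of the base distribution. The following five lemmas are proved in Appendix B.

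**Lemma 4.3.** *On an event $G$ of probability at least $1-2/T$, the following hold for all $i$ and $t$.*

*(a) The interval of arm $i$ contains $\mu_i$, and its length is at most $\mathrm{width}_i(t)\le\sqrt{8L/\sum_{s\in B(t)}p_i(s)}$.*

*(b) Optimal arms are contenders, contenders have $\mathrm{width}_i(t)\le w_i(t)$, and active arms have $\Delta_i\le3W(t)\le3w(t)$.*

*(c) Eliminated arms have $\mu^*\le\theta_i\le\mu_i-g_i$ and $\Delta_i\le3g_i$.*

*(d) If all rounds in $[t_0,t]$ are balanced, then every $i\in\mathcal A(t)$ has $\Delta_i\le12\sqrt{L/\zeta}$, where $\zeta=\sum_{s\in B(t),\,s\ge t_0}1/|\mathcal A(s)|$.*

The next two lemmas give the exact multiplier. No round costs much more than the default, and the widths become small shortly after $m$ delays have passed.

**Lemma 4.4.** *On $G$, we have $r(t)\le\min\{3w(t),\ \Delta_\pi+4\gamma(t)\}$.*

**Lemma 4.5.** *Let $\sigma\ge\sigma_t$ be an integer and $N=m(\sigma+1)$. If $N<t<2N$, then $w(t)\le\big(\frac N{t-N}\big)^{1-\kappa}\gamma(t)$. If $t\ge2N$, then round $t$ is balanced.*

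Monitoring must not add another constant multiple of $\sigma\Delta_{avg}$. The difficulty is that $x_i(t)$ is computed from stale observations.

**Lemma 4.6.** *Condition on $\mathcal F_{\tau_i}$ and suppose that $\mu_i\ge\theta_i+g_i$. If $n=|S_i(t)|\ge1$, then*

$$\mathbb E[x_i(t)]\le\frac{20}{g_i^2n}+\frac{20}{g_iF}\sqrt{\frac{\sigma_{max}}n}.$$

**Lemma 4.7.** *With probability at least $1-3/T$, the condition in Step 1 never holds.*

**Proof of Theorem 4.1.** If $H=0$ the regret is zero, so assume $H\ge1$. Let $N=m(\sigma+1)$. By Lemmas 4.3 and 4.7,

$$\mathcal R_T\le\mathbb E\Big[\mathbb 1_G\sum_tr(t)\Big]+\sum_i\mathbb E\Big[\mathbb 1_G\sum_tx_i(t)\Delta_i\Big]+5.$$

*Rounds $t\le N$.* Since $\alpha\le1/2$, we have $\gamma(t)\le\gamma(N)\sqrt{N/t}$. By Lemma 4.4, these rounds contribute at most $N\Delta_\pi+8N\gamma(N)$ to $\sum_tr(t)$.

*Rounds $N<t<2N$.* By Lemmas 4.4 and 4.5, they contribute at most

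$$3\gamma(N)\sum_{j=1}^N(N/j)^{1-\kappa}\le3\cdot2^mN\gamma(N).$$

*Rounds $t\ge2N$.* These rounds are balanced. Consider a class $J=\{i:2^{-j-1}<\Delta_i\le2^{-j}\}$ that meets $\mathcal A(2N)$, and let $t$ be the last round in which it meets $\mathcal A(t)$. Lemma 4.3(d) with $t_0=2N$ gives $\zeta\le576L\,4^j$. So over the rounds of $B(t)$ from $2N$ on, the class contributes at most

$$\zeta\sum_{i\in J}\Delta_i\le576L\sum_{i\in J}1/\Delta_i.$$

There are at most $\sigma+1$ other rounds in $[2N,t]$, and the class contributes at most $2^{-j}$ in each. By Lemma 4.3(b), every class considered has $2^{-j}\le6\gamma(2N)$. Summing over the classes gives at most $576LH+12N\gamma(N)$.

*Eliminated arms.* The event that arm $i$ is eliminated and satisfies Lemma 4.3(c) belongs to $\mathcal F_{\tau_i}$, and it implies $\Delta_i>0$. Condition on $\mathcal F_{\tau_i}$ within this event. In the first $\sigma_{max}+1$ rounds from $\tau_i$ we use $x_i\le4/(g_iF)$. Afterwards we use Lemma 4.6 with $n\ge t-\tau_i-\sigma_{max}$. Since $\Delta_i\le3g_i$ and $\sigma_{max}+1\le T$,

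$$\begin{aligned}\Delta_i\sum_t\mathbb E[x_i(t)]&\le\frac{180(1+\log T)}{\Delta_i}+\frac{132\sqrt{(\sigma_{max}+1)T}}F\\&=O\Big(\frac L{\Delta_i}+\sqrt{\frac{(\sigma_{max}+1)L}K}\Big).\end{aligned}\tag{4}$$

*Conclusion.* Since $N\gamma(N)\ge8\sqrt{NKL}$, the four parts give

$$\mathcal R_T\le N\Delta_\pi+O\big(LH+2^mN\gamma(N)\big).\tag{5}$$

So far we have used only $\sigma\ge\sigma_{max}$. Now $\lambda_N\le32L/\sigma$ and $i\le b_i=O(i\log K)$. Comparing the definition of $\gamma$ with (2), and using (3) for the term $\sqrt{2K\lambda_N}$, we get $\gamma(N)=O(\sqrt{L\log K}\,\Psi_m/\sigma)$. Finally, $N\Delta_\pi\le m\sigma\Delta_\pi+m$. ∎

**Proof of Theorem 4.2.** Take $\sigma=\sigma_{max}$ in the derivation of (5). Here $\gamma(t)=8\sqrt{KL/t}$ and all $e_i$ vanish. On $G$ every optimal arm is a contender, so $\nu(t)$ puts mass at most $\phi$ on suboptimal arms. Hence $r(t)\le3\phi w(t)$, which is at most $3\phi\gamma(t)$ in a balanced round. In a cautious round $r(t)\le\Delta_{avg}$, because the leader is better than every non-contender.

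Thus each multiple of $N\gamma(N)$ in the first three parts gains a factor $\phi$, and (4) is summed over only $\phi K$ arms. This gives

$$\mathcal R_T\le(\sigma+1)\Delta_{avg}+O\big(LH+\phi\sqrt{(\sigma+1)KL}\big).$$

Since $H\ge\phi K$, both occurrences of $\sigma+1$ can be replaced by $\sigma$. For the second claim, Cauchy–Schwarz gives $(\phi K)^2\le HK\Delta_{avg}$. Therefore $\phi\sqrt{\sigma KL}\le\sqrt{\sigma\Delta_{avg}\cdot LH}$, and the AM–GM inequality completes the proof. ∎

## 5 Adversarial analysis

**Theorem 5.1.** *Let $R_{\texttt{ALG}}\ge0$ bound the regret of $\texttt{ALG}$ on every suffix of the game. Under adversarial losses,*

$$\mathcal R_T\le30\sqrt{KTL}+(6m+1)(\sigma_{max}+1)+R_{\texttt{ALG}}.$$

**Proof.** Fix an arm $i$. Let $\bar t\ge2$ be the round of the switch, or $T+1$ if there is none. The condition in Step 1 was false in round $\bar t-1$. At most $\sigma_{max}+1$ rounds before $\bar t$ lie outside $B(\bar t-1)$, and each has $\ell_s(a_s)-\hat\ell_s(i)\le1$. Hence

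$$\sum_{s<\bar t}\big(\ell_s(a_s)-\hat\ell_s(i)\big)\le30\sqrt{KTL}+(6m+1)(\sigma_{max}+1).$$

Take expectations, using $\{s<\bar t\}\in\mathcal F_s$ and $\mathbb E_s\hat\ell_s(i)\le\ell_s(i)$. The remaining rounds cost at most $R_{\texttt{ALG}}$. ∎

Write $D_{\bar S}=\sum_{t\notin S}d_t$. The algorithm of Zimmert and Seldin (2020) needs no knowledge of the delays and has regret $O\big(\sqrt{KT}+\min_{S\subseteq[T]}\{|S|+\sqrt{D_{\bar S}\log K}\}\big)$.

As observed by Schlisselberg et al. (2025), $\sigma_{max}$ is dominated by this minimum. Indeed, every $s\in M(t)$ has $d_s\ge t-s$, so $D_{\bar S}\ge|M(t)\setminus S|^2/2$ and $\sigma_{max}\le|S|+\sqrt{2D_{\bar S}}$.

**Corollary 5.2.** *With this choice of $\texttt{ALG}$,*

$$\mathcal R_T=O\Big(\sqrt{KT\log T}+m+m\min_{S\subseteq[T]}\big\{|S|+\sqrt{D_{\bar S}\log K}\big\}\Big).$$

## 6 Lower bounds

In this section all delays equal a known $d<T$, so $\sigma_{max}=d$. We consider any algorithm that satisfies (1), with $\sigma=d$ and some $\Gamma\ge1$, on all Bernoulli instances. Its first $d$ actions do not depend on the instance. Its first $(j+1)d$ actions depend only on its random seed and on the feedback of the first $jd$ rounds.

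A multiplier $c<1$ forces a linear remainder. To see this, give a uniformly random arm mean $0$ and all others mean $1$. The first $d$ rounds cost $d(1-1/K)=d\,\mathbb E\Delta_\pi$, so $Z\ge(1-c)d/2-\Gamma K$.

**Theorem 6.1.** *Let $c\ge1$, $m=\lfloor c\rfloor$ and $\eta=\frac{m+1-c}{7(m+1)^2}$. Let $K\le d\le T/(m+1)$. If $\Psi_m(\pi,d)\ge\eta^{-3}\sqrt{\Gamma dK}$, then $Z\ge\eta^4\Psi_m(\pi,d)$.*

For fixed $c$ and $\Gamma=O(\log T)$, this matches Theorem 4.1 up to a factor $O(\sqrt{\log T\log K})$. The proof shows that a smaller remainder makes the learner neglect the best arm for $m+1$ full delays.

**Proof.** Write $\Psi=\Psi_m(\pi,d)$, $\psi=\Psi/d$ and $Q=\eta^4\Psi$, and suppose that $Z<Q$. Let $k$ attain the maximum in (2). Since $\psi>\sqrt{K/d}$, we have $k\pi_k<1$, and hence $k<K$.

*The scales.* Put $u=k/(d\psi)$, so that $u<\psi\le1$. Define

$$v_1=\min\{\sqrt u,\ (d\pi_k)^{-1/2}\},\qquad v_{j+1}=\sqrt{uv_j}.$$

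Then $v_m=\min\{u^{1-\kappa},\,u^{1-2\kappa}(d\pi_k)^{-\kappa}\}$. The first entry is at least $\psi$ exactly when $\psi\le(k/d)^\alpha$. The second is at least $\psi$ exactly when $\psi\le\sqrt{k/d}\,(k\pi_k)^{-\beta}$. By (2) both conditions hold, one with equality, so $v_m=\psi$. Since $v_m>u$, it follows that $1\ge v_1\ge\dots\ge v_m$.

For $j\in[m]$ set $\epsilon_j=\eta^2v_j$ and $n_j=(\eta/\epsilon_j)^2$. Also set $\epsilon_0=0$, $\epsilon=\epsilon_m$ and $n_{m+1}=\eta d$. Then $Q=\eta^2d\epsilon$ and $Qu/k=\eta^4$. The assumption on $\Psi$ gives

$$\Gamma K/\epsilon\le Q,\qquad c\,dk\pi_k\epsilon_1\le c\eta^2\sqrt{dK}\le c\eta Q\le Q.\tag{6}$$

*The instances.* Draw independent levels $J_1,\dots,J_k$ uniformly from $\{0,\dots,m\}$. Give arm $i\le k$ mean $\frac12+\epsilon_{J_i}$, and give the other arms mean $\frac12$. By (1) and (6), each such instance has regret at most $3Q$.

Draw $I$ uniformly from $[k]$. Let $\mathbb P_j$ be the law of the experiment with $J_I$ set to $j$. Let $\mathbb P_*$ be the law with the mean of $I$ set to $\frac12-\epsilon$. Let $X_j$ be the number of pulls of $I$ in the first $jd$ rounds.

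*The first block.* The law of $X_1$ does not depend on the instance. Apply (1) with mean $1$ on $[k]$ and mean $0$ elsewhere. This gives $k\,\mathbb EX_1\le c\,dk\pi_k+2Q$. By Markov's inequality,

$$\mathbb P_0(X_1>n_1)\le(c\,d\pi_k+2Q/k)\,\eta^2v_1^2\le c\eta^2+2\eta^6\le\eta.$$

*The later blocks.* For $j\in[m]$, the arms of level $j$ contribute at least $\frac{k\epsilon_j}{m+1}\mathbb E_{\mathbb P_j}X_{j+1}$ to the regret averaged over the levels. For $j<m$ we have $\epsilon_jn_{j+1}=1/u$. Therefore

$$\mathbb P_j(X_{j+1}>n_{j+1})\le\frac{3(m+1)Q}{k\epsilon_jn_{j+1}}\le\begin{cases}3(m+1)\eta^4\le\eta,&j<m,\\3(m+1)\eta,&j=m.\end{cases}$$

Let successive pulls of each arm read successive entries of an i.i.d. list. The events $\{X_j\le n_j,\ X_{j+1}>n_{j+1}\}$ and $\{X_j\le n_j,\ X_{j+1}\le n_{j+1}\}$ depend on the list of $I$ only through its first $\lfloor n_j\rfloor$ entries. We have $\mathrm{KL}(\mathrm{Ber}(\frac12\pm\epsilon_j)\,\|\,\mathrm{Ber}(\frac12))\le4\epsilon_j^2$. By Pinsker's inequality, the probability of either event changes by at most $\sqrt{2n_j}\,\epsilon_j\le2\eta$ between $\mathbb P_0$ and $\mathbb P_j$. For $j=m$ the same holds between $\mathbb P_0$ and $\mathbb P_*$.

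Summing over the first index at which $X_j>n_j$ gives

$$\mathbb P_0(\exists j\le m+1:X_j>n_j)\le(6m+3)\eta.$$

Hence $\mathbb P_*(X_m\le n_m,\ X_{m+1}\le\eta d)\ge1-(6m+5)\eta$. Since $X_{m+1}\le(m+1)d$, we obtain $\mathbb E_{\mathbb P_*}X_{m+1}\le6(m+1)^2\eta d$.

*The contradiction.* Under $\mathbb P_*$, every arm other than $I$ has gap at least $\epsilon$. So the average regret is at least

$$\big(m+1-6(m+1)^2\eta\big)d\epsilon=\big(c+(m+1)^2\eta\big)d\epsilon.$$

These instances have $\Delta_\pi\le\epsilon+k\pi_k\epsilon_1$ and $H\le K/\epsilon$. By (1) and (6), their regret is at most $c\,d\epsilon+3Q=(c+3\eta^2)d\epsilon$, which is smaller. ∎

The next theorem also covers the uniform default.

**Theorem 6.2.** *Let $c=1$, $K\ge16$ and $K\log K\le d\le T/2$. For every $\pi$,*

$$Z\ge\tfrac1{23}\sqrt{dK\log K}-8\Gamma(K+\sqrt d).$$

If $\Gamma=O(\log T)$, $T\le K^{O(1)}$ and $d\ge K\log^2K$, then for large $K$ this is $\Omega(\sqrt{dK\log T})$. In that range the second-order term of Theorem 4.2 is optimal up to a constant.

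**Proof.** Let $k=\lceil\sqrt K\rceil\ge4$ and $\delta=\sqrt{K\log k/(16d)}\le1/4$. Draw a uniformly random set $S$ of $k$ arms and a uniformly random $I\in S$. Give $I$ mean $\frac12-\delta$, the rest of $S$ mean $\frac12$, and all other arms mean $1$. By symmetry, the first $d$ rounds cost exactly $d\Delta_{avg}=d\,\mathbb E\Delta_\pi$ on average.

Condition on $S$ and on the seed. This fixes the number $N_i$ of pulls of each arm in the first $d$ rounds. The mutual information between $I$ and the feedback of these rounds is at most $\frac1k\sum_{i\in S}4\delta^2N_i$. The counts $N_i$ are independent of $S$, so this bound has mean $4\delta^2d/K=\frac14\log k$. By Fano's inequality, for $d<t\le2d$,

$$\mathbb P(a_t=I)\le\frac{\frac14\log k+\log2}{\log k}\le\frac34.$$

These rounds therefore cost at least $d\delta/4\ge\sqrt{dK\log K}/23$. It remains to average (1) and use $H\le2K+k/\delta\le8(K+\sqrt d)$. ∎

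**Corollary 6.3.** *For $K\le\sigma\le T$, the multiplier $m=\max\{1,\lceil\log_2\log T\rceil\}$ gives remainder $\widetilde O(\sqrt{\sigma K})$ for every default. Conversely, let the default be a single arm, $\Gamma=O(\log T)$ and $KT^{\Omega(1)}\le d\le T/\log T$. Then a remainder $\widetilde O(\sqrt{dK})$ requires $c\ge(1-o(1))\log_2\log T$.*

**Proof.** We have $\kappa/4\le\frac12-\alpha\le\kappa$. For the stated $m$, (3) gives $\Psi_m\le T^\kappa\sqrt{\sigma K}\le e\sqrt{\sigma K}$, and Theorem 4.1 applies.

For the converse, round $c$ up to an integer $m\ge1$. Suppose that $m\le(1-\epsilon)\log_2\log T$ for a fixed $\epsilon>0$. Then

$$\Psi_m\ge\sqrt{dK/2}\,(d/K)^{\kappa/4}\ge\sqrt{dK}\exp\big(\Omega(\log^\epsilon T)\big),$$

while $1/\eta=O((\log\log T)^2)$. By Theorem 6.1, $Z/\sqrt{dK}$ exceeds every fixed power of $\log T$. ∎

## 7 Discussion

Uniform play collects the information that the learner needs while it waits, so its cost is paid once, up to a square-root term. A concentrated default does not collect this information. The learner must then explore in stages, and each stage costs one more delay's worth of default play. This is why the remainder improves only at integer multipliers.

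Our bounds leave a factor $\sqrt{\log T\log K}$ for general defaults. They also do not describe the trade-off below $\widetilde O(\sqrt{\sigma K})$ for general $\pi$. In particular, for a single default arm and $Z=0$, Corollary 6.3 shows that the multiplier must grow with $T$, but we do not determine its order.

## A General lemma

We use the following standard lower-tail bound.

**Lemma A.1.** *Let $X_s\ge0$ be $\mathcal F_{s+1}$-measurable, and let $S\subseteq[T]$ satisfy $\{s\in S\}\in\mathcal F_s$. Put $Y=\sum_{s\in S}(\mathbb E_sX_s-X_s)$ and $A=\sum_{s\in S}\mathbb E_sX_s^2$. For all fixed $\lambda,y>0$,*

$$\mathbb P(Y>\lambda A/2+y/\lambda)\le e^{-y}.$$

*If $A\le v$ almost surely, then $\mathbb P(Y>y)\le e^{-y^2/(2v)}$.*

**Proof.** For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Hence $\mathbb E_se^{-\lambda X_s}\le\exp(-\lambda\mathbb E_sX_s+\lambda^2\mathbb E_sX_s^2/2)$, and so $\mathbb Ee^{\lambda Y-\lambda^2A/2}\le1$. Apply Markov's inequality, with $\lambda=y/v$ for the second claim. ∎

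## B Stochastic regime

### B.1 Good event

**Proof of Lemma 4.3.** Fix $i$ and $t$. The set $B(t)$ is deterministic, so the observations of arm $i$ in it, listed in order of play, form an initial segment of an i.i.d. sequence. By Hoeffding's inequality and a union bound over $i$, $t$ and the sample size, with probability at least $1-1/T$,

$$|\hat\mu_i(t)-\mu_i|\le\sqrt{L/(2n_i(t))}\quad\text{whenever }n_i(t)\ge1.$$

By Lemma A.1 with $X_s=\mathbb 1[a_s=i]$ and $\lambda=1$, with probability at least $1-1/T$,

$$n_i(t)\ge\tfrac12\textstyle\sum_{s\in B(t)}p_i(s)-L\quad\text{for all }i,t.$$

Let $G$ be the intersection of these two events.

(a) The first event gives containment and the bound on the length. Let $P=\sum_{s\in B(t)}p_i(s)$. If $P\le8L$, the bound on the width is trivial. Otherwise $n_i(t)\ge P/4$, which implies it.

(b) By (a), $\mathrm{ucb}^*\ge\mu^*$ and $\mathrm{gap}_i\le\Delta_i$. So optimal arms are contenders and $\mathrm{ucb}^*\le\mu^*+W$. It follows that

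$$\Delta_i\le\mathrm{gap}_i+\mathrm{width}_i+W.\tag{7}$$

A contender has $\mathrm{gap}_i\le\mathrm{width}_i\le W$. An active non-contender has $\mathrm{width}_i<\mathrm{gap}_i\le W$. In both cases (7) gives $\Delta_i\le3W$. A contender at time $t$ had $p_i(s)\ge q_i(s)/2$ in all earlier rounds, so (a) gives $\mathrm{width}_i(t)\le w_i(t)$.

(c) We have $\theta_i\ge\mu^*$ and $\theta_i+g_i=\mathrm{lcb}_i(\tau_i)\le\mu_i$. At time $\tau_i$ both $\mathrm{width}_i$ and $W$ are below $g_i$, so (7) gives $\Delta_i\le3g_i$.

(d) Every contender at time $t$ has $P\ge\zeta/2$. Hence $W(t)\le4\sqrt{L/\zeta}$ by (a), and (b) applies. ∎

### B.2 Regret analysis

**Proof of Lemma 4.4.** The distribution $\nu(t)$ is supported on $\mathcal A(t)$, so $r(t)\le3w(t)$. This settles balanced rounds. Consider a cautious round.

We first show that for every $i$,

$$\textstyle\sum_j\pi_jw_j\le2w_i.\tag{8}$$

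This is trivial if $w_i=1$. Otherwise let $n=|B(t)|$. For all $j$ and $s$ we have $\frac12\min\{\pi_j,1/K\}\le q_j(s)\le\frac1{2K}$. Hence $w_i\ge\sqrt{32KL/n}$ and $\pi_jw_j\le\sqrt{32L/n}\,(\sqrt{\pi_j}+\pi_j\sqrt K)$. Summing over $j$ proves (8).

Let $i'$ be the arm that results from proposal $i$. If $i$ is a contender, then $i'=i$, and Lemma 4.3 gives $\mathrm{ucb}^*-w_i\le\mu_i\le\mathrm{ucb}^*+2w_i$. If it is not, then $\mu_{i'}\le\mathrm{ucb}^*<\mu_i$. In both cases,

$$\mu_{i'}\le\mu_i,\qquad\mu_{i'}\le\mathrm{ucb}^*+2w_i,\qquad\mathrm{ucb}^*\le\mu_i+w_i.$$

Put $\mu_\pi=\sum_j\pi_j\mu_j$. Averaging the third inequality under $\pi$ and using (8) gives $\mathrm{ucb}^*\le\mu_\pi+2w_i$. So $\mu_{i'}\le\mu_\pi+4w_i$. Since $e_i\le\gamma(t)/(b_iw_i)$,

$$\sum_ie_i\mu_{i'}+\Big(1-\sum_je_j\Big)\sum_i\pi_i\mu_{i'}\le\mu_\pi+4\sum_ie_iw_i\le\mu_\pi+4\gamma(t).$$

Subtracting $\mu^*$ completes the proof. ∎

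**Proof of Lemma 4.5.** Let $t>N$, and write $\gamma=\gamma(t)$ and $\lambda=\lambda_t$. Put

$$a=\Big\lfloor\frac{t-1}m\Big\rfloor-\sigma\ge\frac{t-N}m,\qquad\rho=\max\Big\{1,\frac t{2(t-N)}\Big\},$$

so that $16L/a\le\rho\lambda$. For $0\le j\le m$ let $t_j=1+j(\sigma+a)\le t$. Fix an arm $i$ and put $v_j=w_i(t_j)$, so that $v_0=1$.

At least $a$ rounds of $[t_{j-1},t_j)$ belong to $B(t_j)$. In each of them $\gamma(s)\ge\gamma$ and $w_i(s)\le v_{j-1}$. Therefore

$$v_j^2\le\rho\lambda\max\big\{2K,\ \min\{2/\pi_i,\ b_iv_{j-1}/\gamma\}\big\}.$$

If the maximum equals $2K$ for some $j$, then $w_i(t)\le v_j\le\sqrt\rho\,\gamma\le\rho^{1-\kappa}\gamma$. Otherwise $v_j^2\le(\rho\lambda b_i/\gamma)v_{j-1}$ for all $j$, and $v_1^2\le2\rho\lambda/\pi_i$. Iterating from $v_0$ and from $v_1$ gives

$$v_m\le\rho^{1-\kappa}\min\big\{(b_i\lambda/\gamma)^{1-\kappa},\ (b_i\lambda/\gamma)^{1-2\kappa}(2\lambda/\pi_i)^\kappa\big\}.$$

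The first entry is at most $\gamma$ when $\gamma\ge(b_i\lambda)^\alpha$. The second is at most $\gamma$ when $\gamma\ge\sqrt{b_i\lambda}\,(b_i\pi_i/2)^{-\beta}$. One of these conditions holds by the definition of $\gamma$.

Thus $w(t)\le\rho^{1-\kappa}\gamma$. Finally, $\rho=1$ for $t\ge2N$, and $\rho\le N/(t-N)$ for $t<2N$. ∎

**Proof of Lemma 4.6.** Drop the index $i$, and write $\sigma=\sigma_{max}$ and $z=gn$. If $z\le F$, then $x(t)=4/(gF)\le4/(g^2n)$ and we are done. So assume $z>F$.

Under the conditioning, $S(t)=\{s_1<\dots<s_n\}$ is a fixed set. For each $s$ in it, $\mathbb E_s\hat\ell_s=\mu$ and

$$\mathbb E_s\hat\ell_s^2\le\frac1{x(s)}\le\frac g4\min\big\{z,\ \max\{F,V(s)\}\big\}.\tag{9}$$

*A process without delay.* Let $\xi_k=\hat\ell_{s_k}-\theta-g/2$ and $U_k=z/2+\sum_{j\le k}\xi_j$, so that $U_n=V(t)$. Since $\theta\ge0$ and $\theta+g\le\mu\le1$,

$$\xi_k\ge-1,\qquad\mathbb E_{s_k}\xi_k\ge g/2,\qquad\mathbb E_{s_k}\xi_k^2\le\mathbb E_{s_k}\hat\ell_{s_k}^2.$$

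The statistic that the algorithm actually used in round $s_k$ is

$$V(s_k)=U_{k-1}-(n-k+1)\frac g2+Y_k,\qquad Y_k=\sum_{s\in S(t)\cap M(s_k)}(\theta-\hat\ell_s).$$

Hence $V(s_k)\le U_{k-1}+R_k$, where $R_k=(Y_k-(n-k+1)g/2)^+$.

*The error due to staleness.* The sum $Y_k$ runs over a fixed set of at most $\sigma$ rounds. By (9) and Lemma A.1, $\mathbb P(Y_k>v)\le e^{-2v^2/(\sigma gz)}$ for $v>0$. (If $\sigma=0$, then $Y_k=0$.) It follows that

$$\sum_k\mathbb ER_k\le\sum_{j\ge1}\int_{jg/2}^\infty e^{-2v^2/(\sigma gz)}dv\le\int_0^\infty\frac{2v}g\,e^{-2v^2/(\sigma gz)}dv=\frac{\sigma z}2.\tag{10}$$

*The lower tail of $V(t)$.* For $u\ge16$ and $\xi\ge-1$, Taylor's theorem gives

$$(u+\xi)^{-2}\le u^{-2}-2\xi u^{-3}+4\xi^2u^{-4}.$$

Fix $y$ with $F\le y<z/2$, and recall that $F\ge16$. If $U_{k-1}>y$, then (9) gives $\mathbb E_{s_k}\xi_k^2\le\frac g4(U_{k-1}+R_k)$, and therefore

$$\mathbb E_{s_k}U_k^{-2}\le U_{k-1}^{-2}+gR_k/y^4.$$

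Stop $U$ when it first falls to $y$ or below. Apply Markov's inequality to the inverse square of the stopped value. With (10) and $g=z/n$ we get

$$\mathbb P(V(t)\le y)\le\frac{4y^2}{z^2}+\frac{\sigma z^2}{2ny^2}.$$

This bound is trivially true for $y\ge z/2$ as well. Applying it at $\max\{y,\ z(\sigma/n)^{1/4}\}$ yields

$$\mathbb P(V(t)\le y)\le4y^2/z^2+5\sqrt{\sigma/n}\qquad\text{for all }y\ge F.$$

Finally,

$$\frac g4\,\mathbb E[x(t)]=\frac1z+\int_F^z\frac{\mathbb P(V(t)\le y)}{y^2}\,dy\le\frac5z+\frac5F\sqrt{\frac\sigma n},$$

which is the claim. ∎

### B.3 A switch is unlikely

**Proof of Lemma 4.7.** Fix $i$ and $t$, and let $N=m(\sigma_t+1)$. By Lemma 4.5, all rounds in $[2N,t]$ are balanced. We apply Lemma A.1 below with failure probability $e^{-L}$, at most $2T^3$ times over all indices. Hence $G$ and all these bounds hold together with probability at least $1-3/T$. Work on that event, and split each term of the test as $(\ell_s(a_s)-\mu^*)+(\mu^*-\hat\ell_s(i))$.

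*The learner's loss.* For $3N<s\le t$, Lemma 4.3(d) gives $r(s)\le12\sqrt{KL/(s-3N)}$. Lemma 4.3(c) gives $\sum_jx_j(s)\Delta_j\le12K/F$ for every $s$. By Lemma A.1 with $X_s=1-\ell_s(a_s)$,

$$\sum_{s\in B(t)}(\ell_s(a_s)-\mu^*)\le3N+24\sqrt{KTL}+\frac{12KT}F+\sqrt{2TL}\le3N+26\sqrt{KTL}.$$

*Arm $i$ before elimination.* For $s\in B(t)$ with $2N\le s<\tau_i$ we have $p_i(s)\ge1/(2K)$. Apply Lemma A.1 to these rounds with $v=2KT$, and bound each earlier term by $1$. This gives

$$\sum_{s\in B(t),\,s<\tau_i}(\mu^*-\hat\ell_s(i))\le2N+2\sqrt{KTL}.$$

*Arm $i$ after elimination.* For each fixed $u\le t$, let $S_u=\{s\in B(t):s>u,\ s\ge\tau_i,\ V_i(s)<0\}$. On this set $\mathbb E_s\hat\ell_s(i)^2\le g_iF/4$. Lemma A.1 with $\lambda=8/F$ gives $\sum_{s\in S_u}(\mu_i-\hat\ell_s(i))\le g_i|S_u|+FL/8$. Since $\theta_i\le\mu_i-g_i$,

$$\sum_{s\in S_u}(\theta_i-\hat\ell_s(i))\le FL/8=2\sqrt{KTL}\qquad\text{for all }u\le t.$$

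If $\tau_i\le t$, let $u$ be the last round in $[\tau_i,t]$ with $V_i(u)\ge0$. It exists because $V_i(\tau_i)=0$. The set $S_i(t)\setminus S_i(u)$ consists of $S_u$ and at most $\sigma_t+1\le N$ rounds from $M(u)\cup\{u\}$. Since $\mu^*\le\theta_i$,

$$\sum_{s\in S_i(t)}(\mu^*-\hat\ell_s(i))\le-V_i(t)\le V_i(u)-V_i(t)\le N+2\sqrt{KTL}.$$

The three bounds add up to $6N+30\sqrt{KTL}$, which is the threshold in Step 1. ∎
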